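# Row Sums Are All There Is: The Width at Which the Induced Matrices of a Neural Network Become Arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

Leblanc, Rasolomanana and Armenta attach to each input of a neural network a matrix whose rows sum to the logits. They prove that it is invariant under isomorphisms and that matrix distances dominate logit distances. We determine how much more can be true for tanh, GELU, SiLU and similar activations. There is a threshold $N(d,k)$, depending only on the numbers of inputs and outputs, with the following property. At any width $n\ge N(d,k)$, every multilayer perceptron can be deepened, with arbitrarily small changes to its logits and existing hidden activations, so that its matrices uniformly approximate any continuous field with the right row sums and the forced zero columns. At any smaller width this fails for every network, whatever the depth. For $k\le d$ we prove $d+k/2\le N(d,k)\le d+k$, and the upper bound is attained exactly when $k$ is at most the Radon–Hurwitz number of $d$. For the dimensions of MNIST, the threshold is $793$.

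## 1 Introduction

To judge a prediction by an internal quantity of a network, one needs to know how that quantity is tied to what the network computes. Leblanc, Rasolomanana and Armenta (2024), whom we cite as LRA, propose such a quantity. An input $x$ induces a quiver representation, which contracts to a matrix $\mathrm M(W,f)(x)$ whose rows sum to the logits. LRA show that isomorphic networks have the same matrices, and that the matrices of two inputs are at least as far apart as their logits. They then use the matrices to detect adversarial examples.

One would like to strengthen both theorems. Networks with the same logits and hidden activations might have similar matrices. Matrix distances might exceed logit distances by a definite amount, which would give a detector something to work with.

We show that neither holds once the width reaches a threshold. The matrices can then be rewritten at will on the whole input domain. The construction inserts layers that leave the signal almost unchanged and multiply the matrix by an arbitrary input-dependent element of $SL_n$. A topological obstruction gives a matching lower bound on the width.

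Our contributions are the following.

1. We prove that arbitrary rewriting is possible at width $n$ if and only if $n\ge N(d,k)$. The threshold is the same for all networks and all admissible activations (Theorem 4.1).
2. We bound $N(d,k)$ and find exactly when the upper bound is attained (Theorem 4.2). The answer depends on the power of $2$ dividing $d$.
3. We deduce that the distance inequalities of LRA can be made almost equalities for all pairs of inputs at once (Corollary 4.3).
4. We give versions that preserve the logits and activations exactly, that use no biases, and that use the least possible depth (Theorems 4.4–4.6).

## 2 Previous Work

The induced representation is due to Armenta and Jodoin (2021), and its contraction to Armenta et al. (2022). The closest continuation of LRA is Armenta (2026). He proves that for the ReLU family the matrix at a regular input is determined by the germ of the network function, and he rules out a $C^0$ bound in the reverse direction to that of LRA. We follow his convention of collecting the biases in one extra column. Our results show that for smooth activations, dependence on the function fails completely.

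Ancona et al. (2018) showed that layer-wise relevance propagation is built from the same quotients $f(z)/z$. Sundararajan et al. (2017) gave examples where such attributions differ between equivalent networks. Heo et al. (2019) manipulated explanations by fine-tuning, and Bilodeau et al. (2024) proved impossibility theorems for complete linear attributions. Anders et al. (2020) proved that explanations can be manipulated on a low-dimensional data manifold by changing the function off it, with an error governed by the ratio of dimensions. Here the domain has full dimension, the error is arbitrarily small, and the width is optimal.

Minimal width has been studied extensively for the approximation of functions, for example by Hanin and Sellke (2017) and Kidger and Lyons (2020). From the latter we borrow the use of a rescaled neuron as an approximate identity. Hwang (2023) reduces that problem to a topological one by making the layers invertible, and our reduction is modelled on his. Chu and Weinkove (2026) connect it with immersions of real projective spaces. They show that the minimal ReLU width is $d+k$ when $d\in\{2,3,4,7,8\}$ and $k\le d$. Our lower bound uses nonsingular bilinear maps, a classical source of such immersions. The two problems are different, since our network already computes the desired function. So are the answers: $N(3,2)=4$, whereas their width is $5$.

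Generating transformations by Lie brackets is standard in control theory; see Cuchiero et al. (2020) for its use with networks. Our treatment of kernels follows the singularity method of Koschorke (1981).

## 3 Mathematical Background: Notation and Basic Results

Throughout, $K\subset\mathbb R^d$ is a product of nondegenerate compact intervals. A *field* is a continuous matrix-valued function. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_K$ for its supremum over $K$.

A multilayer perceptron (MLP) $(W,f)$ computes
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=f(z_\ell)\quad(1\le\ell\le L),$$
and outputs the logits $\Psi(x)=W_{L+1}h_L+b_{L+1}\in\mathbb R^k$. Its *width* is the size of its largest hidden layer.

All our activations are continuous and vanish at $0$. The *gate* of $f$ is $g(t)=f(t)/t$, extended continuously to $0$ when possible and by $g(0)=0$ otherwise. We call $f$ *admissible* if it is $C^1$ and nonlinear and its gate is everywhere positive. Examples are tanh, GELU, SiLU, Mish and softsign.

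Put $D_\ell(x)=\operatorname{diag}g(z_\ell)$. The *slope* of the network is
$$A(x)=W_{L+1}D_L(x)W_L\cdots D_1(x)W_1\in\operatorname{Mat}(k,d).$$
For a $k\times d$ matrix function $B$, write
$$[B,\Psi](x)=\big(\,B(x)\operatorname{diag}(x)\ \big|\ \Psi(x)-B(x)x\,\big).$$
The induced matrix is $\mathrm M(W,f)=[A,\Psi]$. Without biases we have $\Psi(x)=A(x)x$, so the last column vanishes and we recover the $k\times d$ matrix of LRA.

A field $T:K\to\operatorname{Mat}(k,d+1)$ is *compatible* with $\Psi$ if its row sums are $\Psi(x)$ and, for $i\le d$, its $i$-th column $T_i$ vanishes wherever $x_i=0$. Every induced matrix satisfies these two conditions. Every compatible field is a uniform limit of fields $[B,\Psi]$: give $B$ the columns $T_i(x)\,x_i/(x_i^2+\delta)$ and let $\delta\downarrow0$.

The threshold is defined without reference to networks. Put
$$p=\min(d,k),\qquad q=\max(d,k),\qquad e=\max\{0,\ d-(q-p)\}.$$
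Thus $e\le p$, and $e=k$ when $k\le d$.

**Definition 3.1.** For $n\ge q$, a field $K\to\operatorname{Mat}(k,d)$ is an *$n$-corner* if it is the upper left block of a field $K\to GL_n(\mathbb R)$. We let $N(d,k)$ be the least $n\ge q$ for which the $n$-corners are uniformly dense among all fields.

An $n$-corner is also an $(n+1)$-corner. The number $N(d,k)$ does not depend on $K$, since all boxes are homeomorphic.

**Lemma 3.2.** *Let $S$ be the $q\times p$ field equal to $B$ if $k\ge d$, and to $B^T$ otherwise. Then $B$ is a $(q+s)$-corner if and only if some field $C:K\to\operatorname{Mat}(s,p)$ satisfies $\ker S(x)\cap\ker C(x)=0$ for all $x\in K$.*

*Proof.* The condition says that $\binom SC$ has independent columns, which is necessary. If it holds, the orthogonal complements of the column spaces form a vector bundle over $K$. This bundle is trivial, and a frame supplies the missing columns. ∎

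If $d$ is $2^{4a+b}$ times an odd number, with $0\le b\le3$, its *Radon–Hurwitz number* is $\rho(d)=8a+2^b$. A bilinear map $\mu$ is *nonsingular* if $\mu(u,v)=0$ forces $u=0$ or $v=0$. We use two classical facts.

**Theorem 3.3.**

1. (Hurwitz, Radon.) *There is a nonsingular bilinear map $\mathbb R^{\rho(d)}\times\mathbb R^d\to\mathbb R^d$.*
2. (Atiyah, 1961; Adams, 1962, 1965; see James, 1976.) *Let $1\le e\le d$. Let $X=\mathbb{RP}^{d-1}/\mathbb{RP}^{d-e-1}$, the Thom space of $d-e$ copies of the tautological line bundle over $\mathbb{RP}^{e-1}$. If some stable map $\mathbb S^{d-1}\to X$ has degree one on the top cell, then $e\le\rho(d)$.*

For $e=d$, the space $X$ is $\mathbb{RP}^{d-1}$ with a disjoint base point.

## 4 Theoretical Results

Proofs not given in this section are in the Appendix.

Let $W$ have $L$ hidden layers. We say that $V$ *follows $W$ within $\varepsilon$* if, on $K$, their logits differ by at most $\varepsilon$, and each hidden neuron of $W$ has a counterpart whose activation differs from its own by at most $\varepsilon$. The counterparts lie, layer by layer, in the last $L$ hidden layers of $V$.

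**Theorem 4.1.** *Let $f$ be admissible, and let $(W,f)$ be any MLP of width at most $n$, with logits $\Psi$.*

1. *Suppose $n\ge N(d,k)$. For every $T$ compatible with $\Psi$ and every $\varepsilon>0$, there is an MLP $(V,f)$ of width at most $n$ that follows $W$ within $\varepsilon$ and satisfies*
$$\|\mathrm M(V,f)-T\|_K<\varepsilon.$$
2. *Suppose $n<N(d,k)$. For every $R>0$ there is a $T$ compatible with $\Psi$ such that*
$$\|\mathrm M(V,f)-T\|_K>R$$
*for every MLP $(V,f)$ of width at most $n$. This remains true if each neuron of $V$ may have its own activation with a continuous positive gate.*

The next theorem locates the threshold.

**Theorem 4.2.** *For all $d,k\ge1$,*
$$q+\max\big\{\lceil e/2\rceil,\ \min(e,\rho(d))\big\}\ \le\ N(d,k)\ \le\ q+e.$$
*Moreover, $N(d,k)=q+e$ if and only if $e\le\rho(d)$.*

Theorem 4.5 of LRA bounds the matrix distance below by the logit distance, in the operator $\infty$-norm and in the entrywise $1$-norm. Above the threshold, every network can be made almost extremal for both bounds. It can also be taken arbitrarily far from extremal.

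**Corollary 4.3.** *In case 1 of Theorem 4.1, let $\varepsilon,R>0$. There are MLPs $V_0,V_1$ with activation $f$ and width at most $n$, both following $W$ within $\varepsilon$, whose matrices $\mathrm M_i$ and logits $\Psi_i$ satisfy, for all $x,y\in K$,*
$$\begin{aligned}
\|\mathrm M_0(x)-\mathrm M_0(y)\|_\infty&\le\|\Psi_0(x)-\Psi_0(y)\|_{\max}+\varepsilon,\\
\|\operatorname{vec}(\mathrm M_0(x)-\mathrm M_0(y))\|_1&\le\|\Psi_0(x)-\Psi_0(y)\|_1+\varepsilon,\\
\|\mathrm M_1(x)-\mathrm M_1(y)\|_\infty&\ge R\|x-y\|_1-\varepsilon.
\end{aligned}$$

*Proof.* Apply Theorem 4.1, with a small enough tolerance, to $[0,\Psi]$ and to $[B,\Psi]$ with all entries of $B$ equal to $R$. ∎

The framework of LRA lets each neuron have its own activation. With this freedom the original computation can be preserved exactly. An *identity block of width $n$* is an MLP of width $n$ that computes the identity of $\mathbb R^n$ and uses only the activations
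$$t,\qquad \sinh t,\qquad \operatorname{arsinh}(t+\sinh1)-1.$$
All three have continuous positive gates, so the lower bound of Theorem 4.1 applies to them.

**Theorem 4.4.** *Let $(W,f)$ be an MLP, let $T$ be compatible with its logits, and let $\varepsilon>0$.*

1. *Suppose $f$ is admissible, each hidden layer has the same number $n\ge N(d,k)$ of neurons, and each weight matrix has full rank. Inserting a suitable identity block of width $n$ before the first hidden layer brings the induced matrices within $\varepsilon$ of $T$ on $K$.*
2. *Let $f$ be arbitrary, for instance ReLU. Suppose $k<d$ and $A(x)$ has rank $k$ almost surely for a Borel probability measure $P$ on $K$. Placing a suitable identity block of width $d$ in front of the network brings the induced matrices within $\varepsilon$ of $T$ with $P$-probability greater than $1-\varepsilon$.*

*In both cases the logits and all original hidden activations are unchanged on $\mathbb R^d$.*

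The formulas of LRA have $d$ columns, which corresponds to networks without biases. One more neuron per layer handles this case.

**Theorem 4.5.** *In case 1 of Theorem 4.1, suppose that $0\notin K$ and that the last column of $T$ is zero. Then $V$ can be chosen without biases and of width at most $n+1$.*

If the width is unrestricted, the least sufficient depth is two.

**Theorem 4.6.** *Let $f$ be admissible and not a polynomial. For MLPs with two hidden layers, the pairs $(\Psi,A)$ are dense in $C(K,\mathbb R^k)\times C(K,\operatorname{Mat}(k,d))$. For one hidden layer and $d\ge2$, they are not.*

We close the section with the explicit fields behind the lower bound.

**Proposition 4.7.** *Let $1\le s\le e$ and $r=d-e+s$. If there is a nonsingular bilinear map $\mu:\mathbb R^s\times\mathbb R^r\to\mathbb R^d$, then $N(d,k)\ge q+s$.*

*Proof.* Take $K=[-1,1]^d$. Rescale $\mu$ so that, for some $0<c\le1$,
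$$c\|u\|\|v\|\le\|\mu(u,v)\|\le\|u\|\|v\|.$$
Define $F(x)\in\operatorname{Mat}(r,s)$ by $\langle F(x)u,v\rangle=\langle x,\mu(u,v)\rangle$, and put $S(x)=F(x)\oplus I_{p-s}$. This is a $q\times p$ field, because $r=q-p+s$.

Let $S'$ be any field with $\|S'-S\|_K\le c^2/2$, and let $C$ be any $(s-1)\times p$ field. By Lemma 3.2, it suffices to find a common kernel vector of $S'(x)$ and $C(x)$ at some $x$.

For $u\in\mathbb S^{s-1}$ and $w=(v,z)$ in the unit ball $\mathbb D^q\subset\mathbb R^r\times\mathbb R^{p-s}$, set
$$x=\mu(u,v)\in K,\qquad \Theta(u,w)=\Big(S'(x)\tbinom uz,\ C(x)\tbinom uz\Big)\in\mathbb R^{q+s-1}.$$
Negating $(u,w)$ does not change $x$, so $\Theta$ is odd. When $\|w\|=1$,
$$\langle\Theta(u,w),(w,0)\rangle\ \ge\ \|\mu(u,v)\|^2+\|z\|^2-\tfrac{c^2}{\sqrt2}\ \ge\ c^2\big(1-\tfrac1{\sqrt2}\big)>0.$$
Extend $\Theta$ to $\mathbb D^s\times\mathbb S^{q-1}$ by
$$\|u\|\,\Theta(u/\|u\|,w)+(1-\|u\|)(w,0).$$
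By the inequality, the extension has no zero there.

We now have a continuous odd map from $\partial(\mathbb D^s\times\mathbb D^q)\cong\mathbb S^{q+s-1}$ to $\mathbb R^{q+s-1}$. By the Borsuk–Ulam theorem it has a zero. At this zero $\|u\|=1$, so $\binom uz$ is a nonzero common kernel vector. ∎

## 5 Discussion

### 5.1 Values of the Threshold

Theorem 4.2 determines $N(d,k)$ whenever $e\le\max\{3,\rho(d)+1\}$.

| Setting | $N(d,k)$ |
|---|---|
| MNIST and FashionMNIST: $d=784$, $k=10$, $\rho(d)=9$ | $793$ |
| CIFAR-10: $d=3072$, $k=10$, $\rho(d)=20$ | $3082$ |
| $k=1$ | $d+1$ |
| $k=2\le d$ | $d+2$ if $d$ is even, otherwise $d+1$ |
| $k=3\le d$ | $d+3$ if $4$ divides $d$, otherwise $d+2$ |
| $k\ge2d$ | $k$ |

It also shows that $N(d,d)=2d$ exactly for $d\in\{1,2,4,8\}$. We do not have a closed formula for all $(d,k)$. Seven of the eight architectures in LRA are wider than $794$, so their widths suffice even without biases.

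### 5.2 Detection of Adversarial Examples

The two networks of Corollary 4.3 compute almost the same logits. The matrix of the first is, to any precision, the logit vector padded with zeros. The matrix of the second displays the whole input. A guarantee that matrices detect adversarial examples better than logits, by a definite margin, therefore needs further hypotheses, for instance on training or on the size of the weights. Our constructions give no bound on the added depth or on the weights, and we do not claim that training finds them.

### 5.3 Pure ReLU Networks

For ReLU, the slope is the Jacobian almost everywhere. If $\Psi_m\to\Psi$ and $A_m\to B$ uniformly, integration against test functions shows that $B$ is the weak derivative of $\Psi$. Uniform rewriting is thus impossible within ReLU networks of any width, in agreement with Armenta (2026). Part 2 of Theorem 4.4 shows that this rigidity is lost once smooth layers may precede the network.

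## 6 Conclusion

For admissible activations and width at least $N(d,k)$, the row sums and the forced zero columns are the only constraints on the induced matrices that survive uniform limits. With one neuron fewer, a further constraint holds at every depth. The distance inequalities of LRA follow from the row sums alone, and above the threshold they are optimal.

## Appendix: Proofs

The *pair* of an MLP consists of its function and its slope. Composing two MLPs and merging the adjacent affine maps composes their pairs by the rule
$$(\phi,G)\circ(\psi,H)=\big(\phi\circ\psi,\ (G\circ\psi)H\big).$$
On continuous pairs, this operation is jointly continuous for locally uniform convergence.

### A.1 Changing the Slope Without Changing the Function

**Lemma A.1.** *Let $n\ge2$. Let $\mathcal G$ be the closure, for locally uniform convergence, of the pairs of either*

*(a) the MLPs $\mathbb R^n\to\mathbb R^n$ of width at most $n$ with a fixed admissible activation $f$, or*

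*(b) the identity blocks of width $n$.*

*Then $(\mathrm{id},G)\in\mathcal G$ for every continuous $G:\mathbb R^n\to SL_n(\mathbb R)$.*

*Proof.* In both cases $\mathcal G$ is closed under composition and under conjugation by invertible affine maps. Write $\Delta(a)=\operatorname{diag}(a,1,\dots,1)$ and $E(t)=I+tE_{12}$, where $E_{ij}$ are the matrix units. Then
$$\Delta(a)E(t)=E(at)\Delta(a).\tag{1}$$

**Step 1: a starting family.** We claim that there are numbers $c\ne1$, arbitrarily close to $1$, for each of which there are $\kappa\ne0$ and pairs
$$\Pi_\delta=\big(\phi_\delta,\ \Delta(\gamma_\delta(h_1))\big)\in\mathcal G\quad\text{with}\quad \phi_\delta\to\mathrm{id},\qquad \frac{\gamma_\delta(t)-c}{\delta}\to\kappa t,\tag{2}$$
locally uniformly as $\delta\to0$. Here $h_1,\dots,h_n$ denote the coordinates of $\mathbb R^n$.

In case (a), let $\Omega=\{a:f'(a)\ne g(a)\}$. This set is open and misses $0$. It is nonempty, since $f'(a)-g(a)=ag'(a)$ for $a\neq0$ and $g$ is not constant. So it has a boundary point, and there $f'=g>0$. For $a\in\Omega$ near that point, $c=g(a)/f'(a)$ is near $1$ and different from $1$, and $\kappa=g'(a)/f'(a)\ne0$. Use the layer
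$$h_1\mapsto\frac{f(a+\delta h_1)-f(a)}{\delta f'(a)},\qquad h_i\mapsto\frac{f(\eta h_i)}{\eta f'(0)}\quad(i\ge2).$$
As $\eta\to0$, the last $n-1$ neurons tend to the identity in both function and slope. This gives (2) with $\gamma_\delta(t)=g(a+\delta t)/f'(a)$.

In case (b), apply $t\mapsto\sinh(t+1)-\sinh1$ and then the third activation. The resulting function is the identity, and the slope is
$$\gamma(t)=\frac{\sinh(t+1)}{t+1}\cdot\frac{t}{\sinh(t+1)-\sinh1}.$$
This is analytic, with $\gamma(0)=\tanh1$ and $\gamma(t)\to1$ as $t\to+\infty$. Hence there are arbitrarily large $a$ with $\gamma(a)\ne1$ and $\gamma'(a)\ne0$. Conjugate by $t\mapsto a+\delta t$, and carry the other coordinates by identity neurons. This gives (2) with $\gamma_\delta(t)=\gamma(a+\delta t)$.

**Step 2: constant shears.** Letting $\delta\to0$ gives $(\mathrm{id},\Delta(c))\in\mathcal G$. Fix $\tau\in\mathbb R$ and conjugate by the linear map $E(t)$ with $t=\tau/(c-1)$. By (1), we obtain $(\mathrm{id},E(\tau)\Delta(c))$. Letting $c\to1$ gives $(\mathrm{id},E(\tau))\in\mathcal G$.

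**Step 3: linear shears.** By Step 2 and (1), for every $t$ the set $\mathcal G$ contains
$$(\mathrm{id},E(-ct))\circ\Pi_\delta\circ(\mathrm{id},E(t))=\Big(\phi_\delta,\ E\big(t(\gamma_\delta(h_1)-c)\big)\,\Delta(\gamma_\delta(h_1))\Big).$$
The function $\phi_\delta$ does not depend on $t$, so we may take $t=\tau/(\kappa\delta)$ and let $\delta\to0$. The limit is $(\mathrm{id},E(\tau h_1)\Delta(c))$. Letting $c\to1$ gives $(\mathrm{id},E(\tau h_1))\in\mathcal G$.

**Step 4: brackets.** Let $\mathfrak a$ be the set of continuous $X:\mathbb R^n\to\mathfrak{sl}_n$ such that $(\mathrm{id},\exp\tau X)\in\mathcal G$ for all real $\tau$. The product formulas
$$\exp(X+Y)=\lim_m\big(\exp\tfrac Xm\exp\tfrac Ym\big)^m,\qquad \exp[X,Y]=\lim_m\big(\exp\tfrac Xm\exp\tfrac Ym\exp\tfrac{-X}m\exp\tfrac{-Y}m\big)^{m^2}$$
hold uniformly on bounded sets of matrices. So $\mathfrak a$ is a closed Lie algebra under pointwise operations. By Steps 2 and 3 and conjugation by permutations, it contains $E_{ij}$ and $h_iE_{ij}$ for all $i\ne j$. In particular it contains all constants in $\mathfrak{sl}_n$.

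For a continuous scalar function $u$, the set $\{Y\in\mathfrak{sl}_n:uY\in\mathfrak a\}$ is therefore an ideal. Since $\mathfrak{sl}_n$ is simple, this ideal is zero or everything. The functions $u$ for which it is everything form a closed vector space containing $1,h_1,\dots,h_n$. This space is closed under products, because $[uY,u'Y']=uu'[Y,Y']$. By the Stone–Weierstrass theorem, $\mathfrak a=C(\mathbb R^n,\mathfrak{sl}_n)$.

**Step 5: arbitrary fields.** On a closed ball, $G$ is homotopic to the constant $I$ within the connected group $SL_n$. Subdividing the homotopy writes $G$ as a finite product of fields uniformly close to $I$. Each has a continuous logarithm in $\mathfrak{sl}_n$, which extends continuously to $\mathbb R^n$. Thus $(\mathrm{id},G)$ agrees on each ball with an element of $\mathcal G$, and so belongs to $\mathcal G$. ∎

### A.2 Proof of Theorem 4.1

For $n\ge q$, let $\iota:\mathbb R^d\to\mathbb R^n$ and $\pi:\mathbb R^n\to\mathbb R^k$ be the coordinate inclusion and projection. Take any MLP of width at most $n$ with continuous positive gates. Pad its biases and weight matrices with zeros to sizes $n$ and $n\times n$, and add $\delta I$ to each weight matrix.

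For small $\delta>0$ this gives an MLP $\widehat W:\mathbb R^n\to\mathbb R^n$ with invertible weight matrices. Its slope $\Gamma$ is a field in $GL_n$, because the gates are positive. As $\delta\to0$, the activations, logits and slope of $\pi\widehat W\iota$ converge uniformly on $K$ to those of the original network. In particular,
$$\text{every slope of width at most }n\text{ is a uniform limit of }n\text{-corners.}\tag{3}$$

**Part 1.** By density we may assume that $T=[B,\Psi]$ with $B=\pi H\iota$ for a field $H:K\to GL_n$. Fix $\delta$ so that $\pi\widehat W\iota$ follows $W$ within $\varepsilon/4$.

We have $n>p$. This is clear if $d\ne k$, and it follows from Proposition 4.7 with $s=1$ if $d=k$. So $n\geq2$, and the last row or the last column of $H$ lies outside the corner. Multiplying that row or column by $\det\Gamma(\iota x)/\det H(x)$, we may assume $\det H(x)=\det\Gamma(\iota x)$.

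Define $G(\iota x)=\Gamma(\iota x)^{-1}H(x)\in SL_n$. Extend $G$ to $\mathbb R^n$ using the nearest-point retraction onto $\iota K$. Lemma A.1(a) gives MLPs $U_m$ of width at most $n$ whose pairs tend to $(\mathrm{id},G)$.

Let $V_m=\pi\widehat WU_m\iota$. Its logits and its last $L$ hidden layers converge uniformly on $K$ to those of $\pi\widehat W\iota$. Its slope converges uniformly to
$$\pi\,\Gamma(\iota x)\,G(\iota x)\,\iota=\pi H(x)\iota=B(x).$$
So $V=V_m$ works for large $m$.

**Part 2.** Choose a box $K'\subset K$ on which all $|x_i|\ge\eta>0$. We first show that the slopes of width at most $n$ are not dense on $K'$. If $n\ge q$, this follows from (3).

If $n<d$, each slope is annihilated on the right by a constant unit vector. If $n<k$, each is annihilated on the left by one. By compactness of the unit sphere, these properties pass to uniform limits. A field taking every matrix unit as a value has neither property.

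Hence some field $B$ has distance at least $c>0$ on $K'$ from all these slopes. Extend it continuously to $K$. The set of slopes is invariant under scaling, so $tB$ has distance at least $tc$ from it. The compatible field $T=[tB,\Psi]$ then has distance at least $\eta tc$ from every induced matrix. Take $t>R/(\eta c)$. ∎

### A.3 Proof of Theorem 4.2

**Lower bounds.** There is nothing to prove if $e=0$. Otherwise we apply Proposition 4.7 twice. For $s=\lceil e/2\rceil$, polynomial multiplication is a nonsingular map $\mathbb R^s\times\mathbb R^r\to\mathbb R^{r+s-1}$, and $r+s-1=d-e+2s-1\le d$. For $s=\min(e,\rho(d))$, restrict the map of Theorem 3.3(1), using $r\le d$.

**Upper bound.** It suffices to approximate polynomial $q\times p$ fields $S$. The matrices of rank less than $p$ form an algebraic set $\Sigma\subset\operatorname{Mat}(q+e,p)$ of codimension $q+e-p+1>d$. So the union over $x\in\mathbb R^d$ of the sets $\Sigma-\binom{S(x)}0$ has measure zero. Adding a small constant matrix outside this union makes $\binom S0$ injective everywhere. Lemma 3.2 gives $N(d,k)\le q+e$.

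**Saving one neuron.** It remains to show that $e>\rho(d)$ implies $N(d,k)\le q+e-1$. Put $j=e-1\ge1$, and note that $q-p=d-e$ and $p\ge2$. Given a polynomial field $S$ on $\mathbb R^d$, we perturb it and construct a field $C$ with $j$ rows as in Lemma 3.2.

*Step 1: the manifold of kernels.* Let $\lambda$ denote the tautological line bundle over a real projective space, identified with its dual, and also its pullbacks. Restricting $S(x)$ to a line gives a section of $q\lambda$ over $\mathbb R^d\times\mathbb{RP}^{p-1}$. By parametric transversality, adding a small generic constant to $S$ makes this section transverse to zero. Its zero set
$$Z=\{(x,[u]):S(x)u=0\}$$
is then empty or a smooth manifold without boundary, of dimension $d+p-1-q=j$. It is semialgebraic, so it has finitely many components. Its part $Z_K$ over $K$ is compact.

Let $Z_2\subset Z$ be the closed semialgebraic subset where $\dim\ker S(x)\ge2$. The flags consisting of a line in a plane in $\mathbb R^p$ form a manifold of dimension $2p-3$. Asking that $S(x)$ vanish on the plane imposes $2q$ equations, which are also transverse for a generic constant. Their solution set projects onto $Z_2$. Therefore
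$$\dim Z_2\le d+2p-3-2q=2e-d-3\le j-2.$$
Consequently, for each component $Y$ of $Z$, the set $U=Y\setminus Z_2$ is connected and dense in $Y$, and every loop in $Y$ can be deformed into $U$.

Choose a generic constant $C_0\in\operatorname{Mat}(j,p)$. Restricting it to lines gives a section $\sigma$ of $j\lambda$ over $Z$ that is transverse to zero and does not vanish on $Z_2$. Its zero set is discrete and semialgebraic, hence finite.

*Step 2: reduction to removing zeros.* Suppose we can change $\sigma$ on a compact subset of $Z\setminus Z_2$ into a continuous section $\sigma'$ with no zeros on $Z_K$. At $(x,[u])$, the difference $\sigma'-\sigma$ is a linear map $\mathbb Ru\to\mathbb R^j$. Precomposing it with the orthogonal projection onto $\mathbb Ru$ gives a continuous map $Z_K\to\operatorname{Mat}(j,p)$.

This map vanishes on $Z_2$, and each nonempty fibre of $Z_K\to K$ is a single point or lies in $Z_2$. So the map descends continuously to the compact image of $Z_K$. By Tietze's theorem it extends to a field $C_1$ on $K$. Then $C=C_0+C_1$ is nonzero on every line of $\ker S(x)$, as required.

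We construct $\sigma'$ on one component $Y$ at a time. If $Y$ is not compact, then $U\setminus Z_K$ is open and nonempty. A compactly supported isotopy of the connected manifold $U$ moves the finitely many zeros into this set. Lifting the isotopy to the bundle gives $\sigma'$. From now on, let $Y$ be compact.

*Step 3: the number of zeros on $Y$ is even.* Modulo $2$, this number is $w_1(\lambda)^j[Y]$. Suppose it is odd. Since $\dim Y=j$, the bundle $\lambda|_Y$ is classified by a map $\chi:Y\to\mathbb{RP}^j$, and $\chi$ has degree one modulo $2$.

The normal bundle of $Y$ in $\mathbb R^d\times\mathbb{RP}^{p-1}$ is $q\lambda$, and $T\mathbb{RP}^{p-1}\oplus\mathbb R\cong p\lambda$. Hence
$$TY\oplus q\lambda\oplus\mathbb R\cong\mathbb R^d\oplus p\lambda,$$
so the stable normal bundle of $Y$ is $(q-p)\lambda=(d-e)\lambda$. The Pontryagin–Thom collapse, followed by the map of Thom spaces induced by $\chi$, is a stable map
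$$\mathbb S^{d-1}\longrightarrow Y^{(d-e)\lambda}\longrightarrow(\mathbb{RP}^{e-1})^{(d-e)\lambda}=X.$$
Both arrows are isomorphisms on $H_{d-1}(\,\cdot\,;\mathbb Z/2)$. So the composite has odd degree on the top cell of $X$.

In particular $H_{d-1}(X;\mathbb Z)\ne0$. As $e\ge2$, this forces $d$ to be even. The double cover $\mathbb S^{d-1}\to\mathbb{RP}^{d-1}$ then induces a stable map $\mathbb S^{d-1}\to X$ of degree $\pm2$ on the top cell. An integer combination of the two maps has degree one. Theorem 3.3(2) gives $e\le\rho(d)$, a contradiction.

*Step 4: cancelling the zeros.* If $j=1$, then $Y=U$ is a circle. By Step 3 the bundle $\lambda|_Y$ is trivial, and we take any nowhere vanishing section.

Let $j\ge2$. Any two zeros can be moved, by a compactly supported isotopy of $U$, into a small disc containing no others. If their local degrees in the disc are opposite, Hopf's degree theorem removes both by a change inside the disc. There are two cases.

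- Suppose $TY\oplus j\lambda$ is orientable. Then the zeros have well-defined signs, and their signed count is the same for all transverse sections. Negating the first component of $\sigma$ negates this count, so the count is zero. The zeros therefore cancel in pairs.
- Suppose it is not orientable. Then some loop in $U$ reverses its orientation. Moving a zero around such a loop, avoiding the other zeros, reverses its local degree. So any two zeros can be cancelled, and by Step 3 all of them can.

This constructs $\sigma'$ and completes the proof. ∎

### A.4 Proof of Theorem 4.4

**Part 1.** Complete $W_1$ by columns, and $W_{L+1}$ by rows, to invertible $n\times n$ matrices. This gives a network $\widehat W$ with invertible weight matrices such that $\pi\widehat W\iota$ is exactly $W$. Repeat Part 1 of Section A.2 using Lemma A.1(b). Every $U_m$ now computes the identity, so the logits and the original activations do not change.

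**Part 2.** We may assume $T=[B,\Psi]$ for a field $B$. Fix $\eta>0$ and a dense sequence $(G_i)$ in $SL_d$. Since $k<d$, the group $SL_d$ acts transitively on the $k\times d$ matrices of rank $k$, and these are dense. So the Borel sets
$$\{x\in K:\ \|A(x)G_i-B(x)\|<\eta,\ \ \|A(x)\|\le i\}$$
cover $P$-almost all of $K$. By inner regularity, they contain disjoint compact sets $K_1,\dots,K_m$ of total probability greater than $1-\varepsilon$.

Since $SL_d$ is path connected, there is a continuous $G:\mathbb R^d\to SL_d$ equal to $G_i$ on $K_i$. The slope $A$ is bounded on $\bigcup K_i$. Hence Lemma A.1(b) gives an identity block whose slope $G'$ satisfies $\|AG'-B\|<2\eta$ there. The composite network has logits $\Psi$ and slope $AG'$. Take $\eta$ small. ∎

### A.5 Proof of Theorem 4.5

We may use identity neurons, since they are limits in function and slope of the bias-free neurons $f(\eta t)/(\eta f'(0))$. Let $\omega$ be a linear form that is positive on $K$.

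We first produce a nearly constant neuron. Choose $b_1$ with $g(b_1)\ne g(0)$. Let $b$ be the point nearest to $0$, on the segment from $0$ to $b_1$, with $g(b)=g(b_1)$. Then $g-g(b)$ has a constant nonzero sign on the open interval $J$ between $0$ and $b$. For small $\nu$ of that sign, consider
$$\theta(t)=t+\nu\big(f(t)-g(b)t\big).$$
This map is increasing on $J$, fixes the endpoints of $J$, and satisfies $\theta(t)/t>1$ on $J$. So its iterates tend to $b$ uniformly on compact subsets of $J$.

Choose $\kappa$ with $\kappa\omega(K)\subset J$. Then $\theta^{\circ m}(\kappa\omega(x))/b\to1$ uniformly on $K$. This function is computed without biases by two neurons per layer. Its slope is a scalar multiple of $\omega$, so the identity $\Psi(x)=A(x)x$ shows that the slope tends to $\omega/\omega(x)$. Carrying $x$ alongside uses width $d+2$. This is at most $n+1$, because $N(d,k)\ge d+1$ by Theorem 4.2.

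Now take $V$ from Theorem 4.1 with tolerance $\varepsilon'$. The last column $\beta$ of its induced matrix satisfies $\|\beta\|_K<\varepsilon'$. Append $V$ to the network just built, and replace its biases by weights from the nearly constant neuron. Carrying that neuron costs one extra neuron per layer.

In the limit, the activations and logits are those of $V$, and the slope is
$$A_V(x)+\beta(x)\,\omega/\omega(x).$$
The second term is $O(\varepsilon')$, with a constant depending only on $K$ and $\omega$. Take $\varepsilon'$ small. ∎

### A.6 Proof of Theorem 4.6

By placing networks side by side, we may assume $k=1$. Let $\mathcal V_L$ be the uniform closure on $K$ of the pairs with $L$ hidden layers. It is a vector space containing $(1,0)$.

For a row vector $v$, the pair of $(f(a+\delta vx)-f(a))/\delta$ tends to $(f'(a)vx,\ g(a)v)$ as $\delta\to0$. Use $a=0$, and then an $a$ with $f'(a)\ne g(a)$. Linear combinations show that $(wx+b,\ v)\in\mathcal V_1$ for all row vectors $w,v$ and scalars $b$. Applying one more neuron gives
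$$\big(f(wx+b),\ g(wx+b)v\big)\in\mathcal V_2.$$
Taking $v=0$ and subtracting, we find that $\mathcal V_2$ contains both $(f(wx+b),0)$ and $(0,g(wx+b)v)$.

Leshno et al. (1993) proved that the functions $\varphi(wx+b)$ span a dense subspace of $C(K)$ whenever $\varphi$ is continuous and not a polynomial. This applies to both $f$ and $g$, so $\mathcal V_2$ is the whole space.

With one hidden layer, the slope is the gradient of $W_2\Phi(W_1x+b_1)$, where $\Phi'=g$. Its integral around every piecewise smooth closed curve is therefore zero, and the same holds for uniform limits. For $d\ge2$, the field $(-x_2,x_1,0,\dots,0)$ does not have this property. ∎
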